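# Worst possible sub-directions and typical signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounds for one coordinate of the Lasso contain the tuning parameter $\lambda$ times the $\ell_1$-norm of the worst possible sub-direction. With $s$ non-zero coefficients, the bias can be of order $\lambda\sqrt s$ even on well-conditioned designs. We ask how much of it remains when the signs of the coefficients are random. The design, support and magnitudes are fixed, and the design is only assumed to have bounded sparse eigenvalues. We show that $\sqrt s$ is replaced by $s^{1/4}$. This exponent cannot be improved: there are well-conditioned designs on which the false positives of the noiseless Lasso sort the signs. Gaussian noise changes the answer. With the usual tuning, the sup-norm error is at most $\lambda(\log p)^{O(\log\log p)}$, without de-sparsifying and without irrepresentable or coherence conditions. No fixed power of $\log p$ can replace this factor for all bounded condition numbers.

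## 1. Introduction

Consider the Lasso with $n$ observations, $p$ variables and $s$ non-zero coefficients. Van de Geer [16] bounds its $j$-th error by a noise term, a remainder and $\lambda\|\hat\theta_j\|_1$, where $\hat\theta_j$ is the scaled worst possible sub-direction. The last term is an upper bound for $\lambda|\hat\theta_j^T\hat z|$, with $\hat z$ the sub-gradient of the penalty. It is attained when the signs of $\hat z$ agree with those of $\hat\theta_j$. We ask what happens for typical signs of the coefficients.

If $\hat z$ had independent symmetric entries, Hoeffding's inequality would replace the $\ell_1$-norm by the $\ell_2$-norm, and the bias would be of order $\lambda$. This guess is wrong. When the irrepresentable condition fails, the entries of $\hat z$ outside the support are non-linear functions of all the signs, and they can align with $\hat\theta_j$.

Let $\kappa$ be the sparse condition number and let $\Lambda$ be the ratio of $\lambda$ to the noise level $\sigma_\epsilon/\sqrt n$. Up to constants depending on $\kappa$, the largest possible order of $|\hat\beta_j-\beta_j^0|/\lambda$ is as follows. The last two rows are our results.

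| Signs | Noise | At least | At most |
|---|---|---|---|
| least favourable | none or Gaussian | $\sqrt s$ | $\sqrt s$ |
| random | none | $s^{1/4-O(1/\sqrt\kappa)}$ | $s^{1/4}$ |
| random | Gaussian, $s$ large | $\Lambda^{\Omega(\sqrt\kappa)}$ | $\Lambda^{O_\kappa(\log\Lambda)}$ |

The last row does not depend on $s$, and the usual tuning has $\Lambda\asymp\sqrt{\log p}$. So for most signs the Lasso itself is nearly optimal in sup-norm, and it is the noise that makes this so.

### 1.1 Related work

Sup-norm bounds for the Lasso have been obtained under incoherence [10], irrepresentable conditions [17], bounds on cone invertibility factors [18], and $\ell_1$-bounds on worst possible sub-directions [16]. For Gaussian designs, [3] allows nearly linear sparsity under an $\ell_1$-bound on the columns of the precision matrix. Sparse eigenvalue conditions alone give the order $\lambda\sqrt s$ [12, 19]. The de-sparsified Lasso needs no $\ell_1$-bound, and its guarantee in [16] is of order $\sqrt{\log p/n}$ when $s=O(\sqrt{n/\log p})$. The multi-stage estimator of [7] attains the optimal rate with $n\asymp s\log p$ for Gaussian designs with independent entries.

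Random signs were used in [15] and [6]. In [6] the support is random too and the coherence is $O(1/\log p)$, so that the irrepresentable condition holds with high probability. We allow every support, correlations of constant size, and a number of false positives of order $s$.

Several of our tools are borrowed. It is known that non-convex Lipschitz functions on $\{\pm1\}^s$ can have fluctuations of order $s^{1/4}$ [9, Section 1.3]. We show that a Lasso coordinate can nearly do so, using the sorting networks of [1] and the reformulation of complementarity problems as absolute value equations [11]. The joint density of the Lasso and its sub-gradient appears in [20]. The counting in Lemma 5.4 is inspired by the encoding proof of the switching lemma [13], and Lemma 5.5 is a discrete form of the hole-filling argument for elliptic equations.

### 1.2 Organization of the paper

Section 2 gives upper bounds for a single contrast, for the sup-norm and for groups. Section 3 states the stability result behind them. Section 4 gives the lower bounds. The theorems are non-asymptotic and are illustrated by asymptotic scenarios. The proofs are collected in Section 5.

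## 2. The linear model with random signs

Let
$$Y=X\beta^0+\epsilon,\qquad \epsilon\sim N(0,\sigma_\epsilon^2I),$$
where $X$ is a fixed $n\times p$ matrix, $p\ge2$ and $\sigma_\epsilon\ge0$. Write $\hat\Sigma:=X^TX/n$ and $\|v\|_n^2:=v^Tv/n$. The Lasso is
$$\hat\beta\in\arg\min_\beta\big\{\|Y-X\beta\|_n^2+2\lambda\|\beta\|_1\big\}.$$
Its KKT conditions are $\hat\Sigma(\hat\beta-\beta^0)+\lambda\hat z=X^T\epsilon/n$, where $\hat z\in\partial\|\hat\beta\|_1$.

Fix a set $S$ of size $s\ge1$ and magnitudes $b_j>0$, $j\in S$. We take $\beta_j^0=r_jb_j$ on $S$ and $\beta^0_j=0$ elsewhere, with $r$ uniform on $\{\pm1\}^S$ and independent of $\epsilon$. Our assumption on the design is a sparse Riesz condition.

**Condition E.** Every principal submatrix of $\hat\Sigma$ of order at most $250\kappa s$ has its eigenvalues in $[1/\kappa,1]$.

After rescaling, this holds with high probability for independent sub-Gaussian rows with a well-conditioned covariance matrix, provided $s\log p/n$ is small enough. Define
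$$\Lambda:=\lambda\sqrt n/\sigma_\epsilon\in(0,\infty],\qquad \mathcal T:=\{\|X^T\epsilon\|_\infty/n\le\lambda/4\}.$$
The positive constants $c$ and $C$ depend only on $\kappa$ and may change from line to line. The constants $C_0,C_1,\dots$ are absolute.

**Remark 2.1.** Condition E does not control the bias for all signs (compare [3]). Take $p=s$ and $\hat\Sigma^{-1}=2I+e_1u^T+ue_1^T$, with $u=(0,1,\dots,1)^T/\sqrt{s-1}$. Then $\kappa=3$. If $\epsilon=0$ and the coefficients are large and positive, then
$$|\hat\beta_1-\beta_1^0|=\lambda\|\hat\Sigma^{-1}e_1\|_1=\lambda(2+\sqrt{s-1}).$$

### 2.1 A bound for a single contrast

**Theorem 2.1.** *Assume Condition E and $\Lambda\ge20\sqrt{\log p}$. Let $\|a\|_2\le1$ and $x\ge1$. With probability at least $1-2e^{-x}-p^{-9}$, the event $\mathcal T$ holds and*
$$|a^T(\hat\beta-\beta^0)|\le C\lambda\min\Big\{(sx)^{1/4},\ \sqrt x\,\Lambda^{C\log\Lambda}\Big\}.$$

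The vector $a$ may be dense, and the magnitudes $b_j$ are arbitrary.

### 2.2 Bounds for the sup-norm and for groups

**Corollary 2.1.** *Under the conditions of Theorem 2.1, let*
$$\bar\lambda:=C\lambda\min\{(s\log p)^{1/4},\Lambda^{C\log\Lambda}\}.$$
*With probability at least $1-3p^{-3}$, we have for all $J\subset\{1,\dots,p\}$ and $q\ge1$*
$$\|\hat\beta-\beta^0\|_\infty\le\bar\lambda,\qquad \|\hat\beta_J-\beta^0_J\|_2\le\sqrt{|J|}\,\bar\lambda,\qquad \|\hat\beta-\beta^0\|_q\le(101\kappa s)^{1/q}\bar\lambda .$$
*On the same event, thresholding $\hat\beta$ at $\bar\lambda$ selects no variable outside $S$ and every variable with $b_j>2\bar\lambda$.*

**Remark 2.2.** One may randomize the design instead. If the columns of $X$ are multiplied by independent signs before $Y$ is measured, Corollary 2.1 holds for every fixed $s$-sparse $\beta^0$, by equivariance of the Lasso. The same randomization turns restricted isometries into Johnson–Lindenstrauss embeddings [8].

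**Standard asymptotic scenario I.** Let $\kappa=O(1)$ and $\lambda=20\sigma_\epsilon\sqrt{\log p/n}$. Then with probability tending to one
$$\|\hat\beta-\beta^0\|_\infty\le\sigma_\epsilon\sqrt{\frac{\log p}n}\,(\log p)^{C\log\log p}.$$
The sparsity may be as large as a small multiple of $n/\log p$.

## 3. The influence of the signs

In this section $r$ is fixed. Let $\delta(r):=\hat\beta-\beta^0$, and let $r^i$ be $r$ with its $i$-th sign reversed. We compare $\delta(r)$ and $\delta(r^i)$ for the same noise, and define
$$I(a,r):=\sum_{i\in S}\mathbb E\Big[\big(a^T\delta(r^i)-a^T\delta(r)\big)^2\,1_{\mathcal T}\Big].$$
Each term can be of order $\lambda^2$. Nevertheless, the sum has a bound that does not depend on $s$.

**Theorem 3.1.** *Assume Condition E and $20\sqrt{\log p}\le\Lambda<\infty$. For all $r$ and all $\|a\|_2\le1$,*
$$I(a,r)\le\lambda^2\Lambda^{C\log\Lambda}.$$

To prove this, we linearize the Lasso using the worst possible sub-directions relative to its selected set. The remainder comes from variables that enter or leave the model when sign $i$ is reversed. The noise makes this remainder small in $\ell_1$-norm, and this in turn confines most of it to a small neighbourhood of $i$.

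## 4. Lower bounds

**Theorem 4.1.** *Let $\kappa\ge C_0$, $\min\{s,\Lambda\}\ge C$, $p\ge2s$ and $n\ge Cs\log p$. There are a design satisfying Condition E, a set $S$ of size $s$, magnitudes and an index $j$ such that, with probability at least $3/4$,*
$$|\hat\beta_j-\beta^0_j|\ge c\lambda\min\Big\{s^{1/4-C_0/\sqrt\kappa},\ \Lambda^{\sqrt\kappa/C_0}\Big\}.$$

The construction makes the false positives sort $N$ of the signs. After sorting, the middle $\sqrt N/10$ entries usually agree, so their normalized sum has order $N^{1/4}$.

**Standard asymptotic scenario II.** Let $s\asymp\sqrt p$ and $n\asymp s\log p$. Without noise, no exponent smaller than $1/4$ can be used in Theorem 2.1 for all $\kappa$. With the noise and tuning of Scenario I, for every $A$ there is a fixed $\kappa$ for which the error can exceed $\lambda(\log p)^A$ with probability $3/4$.

The form of the bound in Theorem 3.1 is sharp.

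**Theorem 4.2.** *For an absolute constant $\kappa$ and every sufficiently large finite $\Lambda$, there are a model satisfying the assumptions of Theorem 3.1, a sign vector $r$ and an index $j$ with $I(e_j,r)\ge\lambda^2\Lambda^{c\log\Lambda}$.*

**Remark 4.1.** Two questions remain open. We do not know the exact noiseless exponent for a given $\kappa$. We also do not know whether $\Lambda^{C\log\Lambda}$ in Theorem 2.1 can be reduced to a power of $\Lambda$ depending on $\kappa$. By Theorem 4.2, a uniform bound on $I(a,r)$ cannot give this.

## 5. Proofs

By scaling we take $\lambda=1$. Write $\Sigma:=\hat\Sigma$, $M:=I-\Sigma$ and $\xi:=X^T\epsilon/n\sim N(0,\Sigma/\Lambda^2)$. Let $\phi(u):=\operatorname{sign}(u)(|u|-1)_+$, applied coordinatewise. With $t:=\hat\beta+\hat z$, the KKT conditions become
$$\hat\beta=\phi(t),\qquad t=\beta^0+M\delta+\xi. \tag{5.1}$$
We write $\|\cdot\|$ for the spectral norm. A set $V$ is called *small* if $|V|\le250\kappa s$. In that case $\|M_{VV}\|\le1-1/\kappa$.

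We use three standard facts.

* **(F1)** The maps $Y\mapsto X\hat\beta$ and $Y\mapsto Y-X\hat\beta$ are well defined and 1-Lipschitz [14].
* **(F2)** An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It deviates from its mean by at least $u$ with probability at most $2e^{-u^2/(2L^2)}$ [5].
* **(F3)** If $\sum_i(f(r^i)-f(r))^2\le v$ for all $r$, then $\mathbb P(f-\mathbb Ef>u)\le e^{-u^2/v}$ for uniform $r$ [5, Theorem 5.3].

### 5.1 Proofs for Section 2: The linear model with random signs

The first part of the next lemma is the usual sparsity argument [4, 19].

**Lemma 5.1.** *Under the conditions of Theorem 2.1, $\mathbb P(\mathcal T^c)\le p^{-10}$. On $\mathcal T$ the following hold.*

*(i) For every $r$, at most $100\kappa s$ indices have $|\hat z_k|\ge1/2$, and $\hat\beta$ is unique.*

*(ii) If $r$ and $r'$ differ in $m$ places, then $\|\delta(r')-\delta(r)\|_2\le2\kappa\sqrt m$.*

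**Proof.** We have $\mathbb P(\mathcal T^c)\le2pe^{-\Lambda^2/32}\le p^{-10}$. On $\mathcal T$,
$$\|X\delta\|_n^2=(\xi-\hat z)^T\delta\le\tfrac54\|\delta_S\|_1-\tfrac34\|\delta_{S^c}\|_1 .$$
Split $S^c$ into blocks of size $\lceil12\kappa s\rceil$ in decreasing order of $|\delta_k|$, and join the first block to $S$. Condition E gives
$$\|X\delta\|_n\ge\frac{\|\delta_S\|_2}{\sqrt\kappa}-\frac{\|\delta_{S^c}\|_1}{\sqrt{12\kappa s}}\ge\frac{\|\delta_S\|_2}{2\sqrt\kappa}.$$
Hence $\|X\delta\|_n^2\le25\kappa s/4$. If $|\hat z_k|\ge1/2$ on a small set $U$, then $|U|/16\le\|(\Sigma\delta)_U\|_2^2\le\|X\delta\|_n^2$. This gives the count in (i). Uniqueness follows since $X\hat\beta$ and $\hat z$ are unique.

For (ii), put $v:=\delta(r')-\delta(r)$, which has small support. By (5.1), $|v_k|\le|(Mv)_k|$ if $\beta_k^0$ is unchanged. Otherwise $|v_k|\le|(Mv)_k|+2$, because $v=Mv-\hat z(r')+\hat z(r)$. Thus $\|v\|_2\le(1-1/\kappa)\|v\|_2+2\sqrt m$. ∎

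**Proof of Theorem 2.1.** Let $f(r):=\mathbb E[a^T\delta(r)\mid\mathcal T]$, with expectation over the noise. This function is odd.

Fix $r$. By (F1) and Lemma 5.1, $a^T\delta$ is a $(\sqrt\kappa/\Lambda)$-Lipschitz function of $\epsilon/\sigma_\epsilon$ on $\mathcal T$. Extend it to $\mathbb R^n$ with the same constant. By (F2), the mean of the extension is within $2\sqrt\kappa/\Lambda$ of $f(r)$. So, with probability at least $1-p^{-9}$, the event $\mathcal T$ holds and $|a^T\delta-f(r)|\le2\sqrt\kappa$. When $\sigma_\epsilon=0$ this is trivial.

Let $d(r)$ be the Hamming distance from $r$ to $\{f\le0\}$, a set of probability at least $1/2$. Applying (F3) to $-d$ gives $\mathbb Ed\le\sqrt s$. Applying it to $d$ gives $d\le2\sqrt{sx}$ with probability at least $1-e^{-x}$. By Lemma 5.1(ii), $f\le2\kappa\sqrt d$. By symmetry, $|f|\le3\kappa(sx)^{1/4}$ with probability at least $1-2e^{-x}$.

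If $\Lambda<\infty$, Theorem 3.1 and Jensen's inequality allow us to apply (F3) to $\pm f$ with $v=2\Lambda^{C\log\Lambda}$. Then $|f|\le\sqrt{vx}$ with probability at least $1-2e^{-x}$. Use whichever of the two bounds is smaller. ∎

**Proof of Corollary 2.1.** Take $a=e_j$ and $x=4\log p$, and use a union bound. On $\mathcal T$, the vector $\delta$ has at most $101\kappa s$ non-zero entries. ∎

### 5.2 Proof for Section 3: The influence of the signs

**Reduction to small sets.** Let $N(r):=S\cup\{k:|\mathbb E\hat z_k(r)|\ge3/4\}$. By (F1) and (F2), $\|\hat z-\mathbb E\hat z\|_\infty<1/4$ with probability at least $1-p^{-10}$. On this event $N(r)$ contains the support of $\hat\beta$, and $|\hat z_k|\ge1/2$ on $N(r)\setminus S$. The event meets $\mathcal T$, so $|N(r)|\le101\kappa s$.

Put $V_i:=N(r)\cup N(r^i)$, a non-random small set. With probability at least $1-3p^{-10}$, the event $\mathcal T$ holds and the Lasso agrees, at both $r$ and $r^i$, with the Lasso restricted to $V_i$. Let $\pi^i\in\{-1,0,1\}^p$ be the sign vector of this restricted Lasso at $r$. Then
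$$\sum_\pi\max_i\mathbb P(\pi^i=\pi)\le1+\sum_i\mathbb P(\pi^i\ne\operatorname{sign}\hat\beta)\le2. \tag{5.2}$$

Fix $\pi$ whose support $A$ has size at most $202\kappa s$. Write $p_i:=\mathbb P(\pi^i=\pi)$ and $\mathbb E_i[\,\cdot\,]:=\mathbb E[\,\cdot\,1\{\pi^i=\pi\}]$, and let $\mathbb P_i$ be the corresponding measure. Indices with $p_i=0$ will be ignored, so $A\subset V_i$. Let $D$ be the diagonal indicator matrix of $A$. Let $\Gamma:=\Sigma_{AA}^{-1}\Sigma_{AA^c}$ be the worst possible sub-direction for $A^c$, and set
$$H:=M+M_{\cdot A}\Sigma_{AA}^{-1}M_{A\cdot}=\begin{pmatrix}\Sigma_{AA}^{-1}-I&-\Gamma\\-\Gamma^T&I-\Sigma_{A^cA^c}+\Gamma^T\Sigma_{AA}\Gamma\end{pmatrix}. \tag{5.3}$$
This matrix does not depend on $i$. Its first expression shows that $\|H_{VV}\|\le\kappa$ for every small $V\supset A$. In particular, with $\|v\|_{(s)}:=\max_{|U|\le s}\|v_U\|_2$,
$$\|H_{k\cdot}\|_{(s)}\le\kappa\quad\text{for all }k. \tag{5.4}$$

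**Reversing one sign.** Until the end of Lemma 5.5 we fix $i$. We work with the restricted Lasso, and restrict all vectors and matrices to $V=V_i$.

Put $\Delta:=M(\delta(r^i)-\delta(r))$ and let $t$ be as in (5.1) at $r$. Then $\delta(r^i)-\delta(r)=\psi(\Delta)$, where
$$\psi_k(u):=\phi(t_k+u)-\phi(t_k)\quad(k\ne i),\qquad \psi_i(u):=\phi(t_i-2\beta_i^0+u)+2\beta_i^0-\phi(t_i).$$
All these functions are 1-Lipschitz. For $k\ne i$ the value $\psi_k(u)$ lies between $0$ and $u$, and $|\psi_i(u)-u|\le2$. Thus $\Delta=\Delta(t)$ is the unique solution of $\Delta=M\psi(\Delta)$, and $\|\Delta\|_2\le2\kappa$.

The event $\{\pi^i=\pi\}$ says that $t$ lies in a certain product of intervals, which we call the *cell*. On the cell, define the remainder $\chi:=\psi(\Delta)-D\Delta$ and the distances $d_k:=\big||t_k|-1\big|$. Solving $\Delta=M(D\Delta+\chi)$ gives $\Delta=H\chi$. Moreover,
$$|\chi_k|\le|\Delta_k|1\{d_k<|\Delta_k|\}\quad(k\ne i),\qquad |\chi_i|\le|\Delta_i|+2,\qquad\|\chi\|_2\le4\kappa. \tag{5.5}$$

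**Lemma 5.2.** *If $t$ and $t'$ differ only on a set $U\not\ni i$, then*
$$\|\Delta(t)-\Delta(t')\|_2\le(\kappa-1)\|\Delta_U(t)\|_2,\qquad\|\Delta_U(t)\|_2\le\kappa\|\Delta_U(t')\|_2 .$$

**Proof.** The two versions of $\psi_k(u)$ agree outside $U$ and differ by at most $|u|$ on $U$. Hence
$$\|\Delta(t)-\Delta(t')\|_2\le(1-1/\kappa)\big(\|\Delta(t)-\Delta(t')\|_2+\|\Delta_U(t)\|_2\big).$$
This is the first inequality. Exchanging $t$ and $t'$ and using the triangle inequality gives the second. ∎

**The density on the cell.** By (5.1), $\xi=t-M\phi(t)-\Sigma\beta^0$. This is a bijection of $\mathbb R^V$, and on the cell it is affine with matrix $I-MD$. So on the cell the density $f(t)$ of $t$ is proportional to $\exp(-\Lambda^2\xi^T\Sigma^{-1}\xi/2)$.

The $k$-th derivative of $-\log f$ is $\Lambda^2\xi_k$ for $k\in A$ and $\Lambda^2(\Sigma^{-1}\xi)_k$ for $k\notin A$. Its Hessian has norm at most $4\kappa\Lambda^2$. Let
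$$\mathcal G_i:=\{\|\xi\|_\infty\le1,\ \|\Sigma^{-1}\xi\|_\infty\le\sqrt\kappa\},\qquad h_0:=\Lambda^{-2}.$$
Then $\mathbb P(\mathcal G_i^c)\le4pe^{-\Lambda^2/2}\le p^{-10}$. Suppose $t\in\mathcal G_i$ and $t'$ lie in the cell and differ only on $U$, by at most $h_0$ in each coordinate. Taylor's formula gives
$$f(t)\le e^{3\kappa|U|}f(t'). \tag{5.6}$$

**Lemma 5.3.** *For $k\ne i$ and $w\in[0,\infty]$,*
$$\mathbb E_i\big[|\chi_k|1\{|\Delta_k|\le w\}1_{\mathcal G_i}\big]\le C\Lambda^2\,\mathbb E_i[\Delta_k^2\wedge w^2].$$

**Proof.** Where $d_k>h_0$, (5.5) gives $|\chi_k|\le\Delta_k^2/h_0$, which suffices.

The rest of the cell is a union of segments on which only $t_k$ varies and $d_k$ runs from $0$ to $h_0$. Fix such a segment and let $u$ be the supremum of $|\Delta_k|\wedge w$ on it. By Lemma 5.2, $|\Delta_k|\wedge w\ge u/\kappa$ on the whole segment. The integrand on the left is at most $u1\{d_k\le u\}1_{\mathcal G_i}$. By (5.6), its integral against $f$ is at most
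$$Cu^2\inf f\le Ch_0^{-1}\int(\Delta_k^2\wedge w^2)f.$$
Now integrate over the segments. ∎

**Lemma 5.4.** *Let $w\in[0,\infty)^V$ and $0<\omega\le2\kappa$ be non-random, and put $\mathcal W:=\{\|(|\Delta|-w)_+\|_2\le\omega\}$. Outside a set of $\mathbb P_i$-measure at most $p^{-10}p_i$, we have on $\mathcal G_i\cap\mathcal W$*
$$\sum_{k\ne i}|\chi_k|1\{|\Delta_k|>4\kappa w_k\}\le C\Lambda^8\omega .$$

**Proof.** On $\mathcal W$, all non-zero terms have $|\Delta_k|\le2\omega$. Those with $|\Delta_k|\le\omega/p$ contribute at most $\omega$. Each other non-zero term has its index in one of the sets
$$B_h(t):=\{k\ne i:\ h<|\Delta_k|\le2h,\ d_k\le2h,\ w_k\le h/(2\kappa)\},$$
where $h=2^{-j}\omega$ and $0\le j\le\lceil\log_2p\rceil$. There are at most $\Lambda^2$ such values of $h$. Put $q:=\lceil\Lambda^2\rceil$. It suffices to show for each $h$ that, on $\mathcal G_i\cap\mathcal W$,
$$h|B_h|\le C\Lambda^6\omega\quad\text{outside a set of measure }e^{-q}p_i. \tag{5.7}$$
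If $2h>h_0$, this follows from $|B_h|\le4\omega^2/h^2$. So assume $2h\le h_0$.

Let $y_k$ be independent and uniform on $(0,2h)$, and independent of $t$. Define $t^U$ by changing $d_k$ to $y_k$ for each $k\in U$, keeping the sign of $t_k$ and staying in the cell. Call $U$ *admissible* if $|U|=q$, $t^U\in\mathcal W$ and $U\subset B_h(t^U)$. For each $U$ of size $q$,
$$\mathbb P_i\big(\mathcal G_i\cap\mathcal W\cap\{U\subset B_h\}\big)\le(Ch/h_0)^q\,\mathbb P_i(U\text{ is admissible}). \tag{5.8}$$
To see this, fix $t_{V\setminus U}$ and the signs of $t_U$. The left side is then an integral over $d_U\in(0,2h)^U$. By (5.6), we may bound its density by $e^{3\kappa q}$ times the average of $f$ over $d_U\in(0,h_0)^U$. This gives (5.8).

We now count the admissible sets for given $t$ and $y$. For any $U'$, define the list
$$\mathcal L(U'):=\{k:|\Delta_k(t^{U'})|-w_k>h/(2\kappa)\}.$$
Suppose $U$ is admissible and $U'\subsetneq U$. The points $t^U$ and $t^{U'}$ differ only on $R:=U\setminus U'$. By Lemma 5.2,
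$$\|\Delta_R(t^{U'})\|_2>h\sqrt{|R|}/\kappa,\qquad\|(|\Delta(t^{U'})|-w)_+\|_2\le\omega+2\kappa h\sqrt q\le3\kappa\omega\sqrt q .$$
The first inequality shows that $\mathcal L(U')$ contains an element of $R$. The second shows that $|\mathcal L(U')|\le Cq\omega^2/h^2$. So every admissible set can be built from the empty set in $q$ steps, each adding an element from the current list. Hence there are at most $(Cq\omega^2/h^2)^q$ admissible sets.

Summing (5.8) over $U$ gives
$$\mathbb E_i\Big[\binom{|B_h|}q1_{\mathcal G_i\cap\mathcal W}\Big]\le(C\Lambda^4\omega^2/h)^qp_i .$$
We have $\binom mq\ge(m/q)^q$ for $m\ge q$. By Markov's inequality, $|B_h|\le q\max\{1,C\Lambda^4\omega^2/h\}$ outside a set of measure $e^{-q}p_i$. Since $h\le\omega\le2\kappa$, this proves (5.7). ∎

Taking $w=0$ and $\omega=2\kappa$ shows that on $\mathcal G_i$, outside a set of measure $p^{-10}p_i$,
$$\|\chi\|_1\le P:=C\Lambda^8. \tag{5.9}$$

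For $0<\omega\le1/2$, put $\eta:=\omega^2/(4\kappa^3P^2)$. Define a graph on $\{1,\dots,p\}$ by joining $k\ne l$ when the entry of the full matrix (5.3) satisfies $|H_{kl}|>\eta$.

**Lemma 5.5.** *There is an integer $L\le C\log(1/\omega)$, depending only on $\kappa$ and $\omega$, with the following property. Let $T_i$ be the ball of radius $L$ around $i$, and put $w^i_k:=4\kappa(\sum_{l\in T_i}H_{kl}^2)^{1/2}$. Then (5.9) implies $\|(|\Delta|-w^i)_+\|_2\le\omega$.*

**Proof.** Let $Z:=I-(I-2D)H$. By (5.3), its symmetric part is block diagonal. The blocks are $\Sigma_{AA}^{-1}$ and a Schur complement of $\Sigma_{VV}$, so $x^TZx\ge\|x\|_2^2/\kappa$. For $k\ne i$, the number $\chi_k$ lies between $0$ and $(1-2D_{kk})\Delta_k$. Therefore $\chi_k(Z\chi)_k\le0$.

Let $a_m$ be the sum of $\chi_k^2$ over the vertices at distance more than $m$ from $i$. For $m\ge0$, write $\chi=x+x'+x''$, where the three parts are supported at distance more than, equal to and less than $m$. Then $x^TZ\chi\le0$, and no edge joins the supports of $x$ and $x''$. Thus
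$$a_m/\kappa\le|x^TZx'|+|x^TZx''|\le\kappa\sqrt{a_m(a_{m-1}-a_m)}+\eta P^2 .$$
It follows that $a_m\le\kappa^4(a_{m-1}-a_m)+2\kappa\eta P^2$. Iterating,
$$a_L\le16\kappa^2\Big(\frac{\kappa^4}{1+\kappa^4}\Big)^L+2\kappa\eta P^2\le\frac{\omega^2}{\kappa^2}$$
for a suitable $L\le C\log(1/\omega)$.

Finally, $\Delta=H\chi_{T_i}+H\chi_{T_i^c}$. The first vector is bounded coordinatewise by $w^i$, and the second has norm at most $\omega$. ∎

**Proof of Theorem 3.1.** We now write $\Delta^i$ and $\chi^i$, and extend them by zero outside $V_i$. Define
$$K(\pi):=\sup_{\|v\|_{(s)}\le1}\sum_{i\in S}\mathbb E_i(v^T\chi^i)^2,\qquad\nu(\pi):=\max_ip_i+\sum_i\mathbb P_i(\mathcal G_i^c).$$
Since $|V_i|\le202\kappa s$, we always have $|v^T\chi^i|\le C$. In particular $K\le Cs\nu<\infty$. We claim that
$$K\le\Lambda^{C\log\Lambda}\nu. \tag{5.10}$$

Split the coordinates $k\ne i$ of $\chi^i$ into $\chi'$, where $|\Delta^i_k|\le4\kappa w_k^i$, and the rest $\chi''$. Apply (5.9), then Lemma 5.5, and then Lemma 5.4 with $w=w^i$. Outside a set of measure $\mathbb P_i(\mathcal G_i^c)+2p^{-10}p_i$, the event $\mathcal G_i$ holds and
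$$\|\chi'\|_1\le C\Lambda^8,\qquad\|\chi''\|_1\le C\Lambda^8\omega .$$
The exceptional sets contribute at most $C\nu$ to the sum defining $K$. So do the coordinates $k=i$, because $\sum_{i\in S}v_i^2\le1$. For $\chi'$ and $\chi''$ we use $(v^Tx)^2\le\|x\|_1\sum_kv_k^2|x_k|$ and Lemma 5.3. This gives
$$\sum_i\mathbb E_i(v^T\chi^i)^2\le C\nu+C\Lambda^{10}\sum_kv_k^2\sum_i\mathbb E_i\big[(\Delta_k^i)^2\wedge(w^i_k)^2+\omega(\Delta^i_k)^2\big].$$

Outside the $s$ largest entries of $v$ we have $v_k^2\le1/s$. Since $\|\Delta^i\|_2\le2\kappa$, those $k$ contribute at most $C\nu$ to the double sum. The remaining $v_k^2$ sum to at most one. For each $k$, the identity $\Delta^i_k=H_{k\cdot}\chi^i$ on $V_i$ and (5.4) give $\sum_i\mathbb E_i(\Delta^i_k)^2\le\kappa^2K$. Hence
$$K\le C\Lambda^{10}\Big(1+\max_k\sum_i(w_k^i)^2\Big)\nu+C'\Lambda^{10}\omega K,$$
where $C'\ge1$ depends only on $\kappa$. Choose $\omega:=1/(2C'\Lambda^{10})$, so that the last term is $K/2$. Then $\eta\ge c\Lambda^{-36}$ and $L\le C\log\Lambda$.

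If $s\le\kappa^2/\eta^2$, then (5.10) follows from $K\le Cs\nu$. Otherwise (5.4) shows that all degrees in the graph are at most $\kappa^2/\eta^2$. The largest ball of radius $L$ then has size $B\le\Lambda^{C\log\Lambda}$. Each vertex lies in at most $B$ of the sets $T_i$, and their union can be split into $B$ sets of size at most $s$. By (5.4), $\sum_i(w^i_k)^2\le16\kappa^4B^2$. This proves (5.10).

On the cell, the restricted Lasso satisfies
$$a^T(\delta(r^i)-\delta(r))=a^T(D\Delta^i+\chi^i)=(a+H_{\cdot A}a_A)^T\chi^i,$$
and $\|a+H_{\cdot A}a_A\|_{(s)}\le1+\kappa$. On the part of $\mathcal T$ where the restricted and full estimators differ, we use Lemma 5.1(ii). Thus
$$I(a,r)\le(1+\kappa)^2\sum_\pi K(\pi)+12\kappa^2sp^{-10}.$$
By (5.2), $\sum_\pi\nu(\pi)\le3$, and the theorem follows from (5.10). ∎

### 5.3 Proofs for Section 4: Lower bounds

The notation introduced in Section 5.2 is no longer in force.

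A *gate* with sign $\gamma$ maps $u$ to $\gamma(|u|-1)$. A *circuit* is a sequence of layers of gates,
$$u_l=W_lv_{l-1}+F_lr,\qquad v_l=\gamma_l\circ(|u_l|-1),\qquad v_0=0.$$
Here $\circ$ is the coordinatewise product, and each entry of $\gamma_l$ is a specified coordinate of $r$. We require $\|W_l\|\le1-\eta$ for some $0<\eta\le1/4$. We also require the norm of the linear map $r\mapsto(\gamma_l,F_lr)_l$ to be bounded by an absolute constant. The circuit has *margin* $\mu$ at $r$ if all gate inputs have absolute value in $[\mu,2-\mu]$.

To each gate we attach two variables outside $S$, labelled $+$ and $-$. Let $G$ be the set of these variables, and define $t^0\in\mathbb R^G$ by $t^0_{l,\pm}:=\gamma_l\pm u_l$.

**Lemma 5.6.** *Suppose the circuit does not use the sign $r_j$, and let $a\in\mathbb R^G$ with $\|a\|_2\le1$. There are a Gram matrix on $S\cup G$ with eigenvalues in $[\eta^2/C_1,1]$, magnitudes, and a number $\nu\ge c$ with the following property.*

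*If the circuit has margin $\mu$ at $r$, there is a centred Gaussian vector $\omega$, with covariance norm at most $C/\Lambda^2$, such that with probability at least $0.99-2|G|e^{-c\mu^2\Lambda^2}$,*
$$\|\omega\|_\infty\le\mu,\qquad\|\delta_G/\nu-\phi(t^0+\omega)\|_2\le2\|a\|_2/\eta,\qquad\delta_j=\nu(\xi_j-r_j)/\eta-a^T\delta_G .$$
*Here $c$ and $C$ depend only on $\eta$.*

**Proof.** Define a symmetric matrix $A$ by
$$x^TAx=\sum_l(x_{l,+}-x_{l,-})^TW_l(x_{l-1,+}+x_{l-1,-}).$$
Then $\|A\|\le1-\eta$. Define $F^0$ by $(F^0r)_{l,\pm}=\gamma_l\pm F_lr$, and let $R(u):=2\phi(u)-u$, which is 1-Lipschitz. For $|u|\le2$ and $\gamma=\pm1$,
$$R(\gamma+u)=R(\gamma-u)=\gamma(|u|-1).$$
Hence $R(t^0)_{l,\pm}=v_l$. These two entries are equal, so the term containing $W_{l+1}^T$ drops out of $(AR(t^0))_{l,\pm}$, leaving $\pm W_lv_{l-1}$. Therefore
$$t^0=AR(t^0)+F^0r. \tag{5.11}$$

Put
$$F:=F^0+(I+A)ae_j^T,\qquad B:=(I+A)^{-1}F,\qquad Q:=(I-A)(I+A)^{-1}.$$
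Column $j$ of $B$ is $a$. Consider the quadratic form
$$\eta\|x_S+B^Tx_G\|_2^2+x_G^TQx_G .$$
The spectrum of $Q$ lies in $[\eta/2,2/\eta]$. Also $\eta\|B^Tx_G\|_2^2\le\|F\|^2x_G^TQx_G$, because $I-A^2\succeq\eta I$. So the eigenvalues of the form lie between absolute multiples of $\eta$ and $1/\eta$. Let $\nu$ be the largest one, and let $\nu\Sigma$ be the matrix of the form. For this design, $B^T$ is the worst possible sub-direction for $S^c$.

Write $\delta=\nu x$. With $\hat z_S=r$, the KKT conditions read
$$\eta(x_S+B^Tx_G)=\xi_S-r,\qquad Qx_G+\hat z_G=Br+\xi_G-B\xi_S .$$
The first equation gives the formula for $\delta_j$. Put $t:=x_G+\hat z_G$, so that $x_G=\phi(t)$. Multiplying the second equation by $I+A$ gives
$$t=AR(t)+Fr+\zeta,\qquad\zeta:=(I+A)(\xi_G-B\xi_S). \tag{5.12}$$
This has a unique solution, which does not depend on the magnitudes. Choose these so large that, for every $r$, $\nu\|x_S\|_\infty<\min_kb_k$ with probability at least $0.99$. On that event $\nu x$ is indeed the Lasso error.

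Let $E:=\operatorname{diag}(R'(t^0))$ and $\omega:=(I-AE)^{-1}\zeta$. This vector has the stated covariance bound, and a union bound controls $\|\omega\|_\infty$. Every entry of $t^0$ is at distance at least $\mu$ from $\pm1$. So if $\|\omega\|_\infty\le\mu$, then by (5.11) the vector $t^0+\omega$ solves (5.12) with $F^0$ in place of $F$. Passing from $F^0$ to $F$ moves the solution by at most $2\|a\|_2/\eta$. ∎

If $|w|\le1/2$, a gate with sign $\gamma'$ and input $\gamma+w$ has output $\gamma\gamma'w$ and margin $1/2$. When $\gamma'=\gamma$ we say that it *copies* $w$.

**Proof of Theorem 4.1.** Take $\eta:=\sqrt{C_1/\kappa}$, and let $N=100m^2$ with $m$ even. By [1] there is a sorting network on $N$ wires with $O(\log N)$ rounds. In each round, disjoint pairs of wires are replaced by their minimum and maximum. Its input $x\in\{\pm1\}^N$ will consist of $N$ of the signs.

*Storing a wire.* Let $y(x)\in\{\pm1\}$ be the value of a wire. For a sign $\gamma$ put $y^\gamma:=\gamma y(\gamma x)$. We store the wire as $\alpha(y^\gamma,y^{-\gamma})$, where $\alpha\le1/4$ is the current amplitude and $\gamma$ is a reference sign. An input wire is stored as $\alpha(x_k,x_k)$, whatever $\gamma$ is.

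In each round, every compared pair and every idle wire receives a fresh reference sign. The round is then carried out in two layers.

*Changing the reference sign.* We have
$$y^\gamma+y^{-\gamma}=y(x)-y(-x),\qquad y^\gamma-y^{-\gamma}=\gamma\,(y(x)+y(-x)).$$
To pass from $\gamma$ to $\gamma'$, form the sum and the difference of the stored pair, each divided by $\sqrt2$. Copy the sum, multiply the difference by $\gamma\gamma'$, and transform back. Both linear maps are orthogonal.

*Comparing.* Let $y$ and $\tilde y$ have reference sign $\gamma$, and let $g\in\{\gamma,-\gamma\}$. With $d:=(y^g-\tilde y^g)/2\in\{-1,0,1\}$, the new entries are
$$\tfrac12(y^g+\tilde y^g)\pm g|d|.$$
Use one gate to copy $\alpha(y^g+\tilde y^g)/\sqrt2$. Use two more with sign $\gamma$ and inputs $\alpha(d\pm\eta\gamma)$. These have margin $\alpha\eta$, and their outputs $v',v''$ satisfy
$$\alpha\gamma|d|=\frac{(v'+v'')/2+(1-\alpha\eta)\gamma}{1-\eta}.$$
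Apart from the terms in $\gamma$, the map from the two stored entries to the three gate inputs is an isometry. The map from the three outputs to the two new entries has norm at most $1/(1-\eta)$. Idle wires are copied.

*The last layer.* For each of the $m$ middle wires, use a fresh sign $\gamma_k$ to copy $w_k:=\alpha(y_k(x)-y_k(-x))/2$, which is the average of the stored pair.

Start with amplitude $1/4$ and multiply it by $(1-\eta)^2$ between layers. Then $\|W_l\|\le1-\eta$. Each gate involves a bounded number of signs, each sign occurs in a bounded number of gates, and all coefficients are bounded. So this is a circuit. For an absolute $C_2$, both $|G|$ and the number of signs used are less than $C_2N\log N$. The final amplitude satisfies $\alpha\ge N^{-C_2\eta}/4$, and the margin is $\mu=\alpha\eta$ at every $r$.

Choose the largest $N$ of the above form with
$$C_2N\log N\le s,\qquad N^{C_2\eta}\le\sqrt\Lambda .$$
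Add unused signs so that $|S|=s$, and let $r_j$ be one of them. Apply Lemma 5.6 with $a$ equal to $m^{-1/2}$ on the $+$ variables of the last layer and zero elsewhere. At those variables $t^0=2\gamma_k+w_k$. If $|\sum_kx_k|\ge m$, then all the $w_k$ equal $\alpha\operatorname{sign}(\sum_kx_k)$. On the event of the lemma we then have
$$a^T\phi(t^0+\omega)=\pm\alpha\sqrt m+m^{-1/2}\sum_k\gamma_k+a^T\omega .$$

We have $\mathbb P(|\sum_kx_k|<m)\le m/\sqrt N=0.1$ and $\mathbb P(|\sum_k\gamma_k|>5\sqrt m)\le0.04$. For finite $\Lambda$, our choice gives $\mu\Lambda\ge c\sqrt\Lambda$ and $|G|\le\Lambda^C$. So for $\Lambda\ge C$, the event of Lemma 5.6 and the bounds $|a^T\omega|,|\xi_j|\le1$ hold together with probability at least $0.9$. This is also true without noise. Hence, with probability at least $3/4$,
$$|\delta_j|\ge c\alpha\sqrt m-C\ge cN^{1/4-C_2\eta}-C.$$
Now $N\ge c\min\{s/\log s,\Lambda^{1/(2C_2\eta)}\}$, and $C_2\eta\le1/8$ when $C_0$ is large. This gives the stated bound when $\min\{s,\Lambda\}\ge C$.

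It remains to reach the given $n$ and $p$. Take $X$ block diagonal with first block $\sqrt n\,\Sigma^{1/2}$, which has order at most $2s$. For the second block take any matrix satisfying Condition E. A rescaled Gaussian matrix does so with positive probability when $n\ge Cs\log p$ [2]. The Lasso separates over the two blocks. ∎

**Proof of Theorem 4.2.** Let $L$ be the largest integer with $8^L\le\sqrt\Lambda$. Put $m:=4^L$, and let $O$ be an orthogonal $m\times m$ matrix with entries $\pm m^{-1/2}$.

Take a complete $m$-ary tree of depth $L$. Each leaf has two signs $r_i,r_{i'}$ and the value $(r_{i'}-r_i)/2$. The value of an inner node is the sum of the values of its children. We only evaluate the circuit at $r=\mathbf 1$ and at the $m^L$ vectors obtained by reversing one leaf sign $r_i$. At these points at most one leaf has value $1$, and the others have value $0$.

Consider a node at height $l$ whose children have values $y\in\{0,1\}^m$, and put $\alpha=4^{-l}$. For each $k\le m$, take a fresh sign $\gamma_k$ and two gates with this sign and inputs
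$$\alpha\big((Oy)_k\pm\gamma_k/(2\sqrt m)\big).$$
At the points considered, their outputs $v'_k,v''_k$ satisfy
$$m^{-1/2}\sum_k\big(v_k'+v_k''+(2-\alpha m^{-1/2})\gamma_k\big)=\alpha\sum_ky_k .$$
Divide this by four and send it to the parent. At the root, send it to a last gate which copies it.

We have $\|W_l\|\le1/2$. Each sign enters at most two layers, through block diagonal maps of bounded norm. So this is a circuit with $\eta=1/4$. Its margin at the points considered is $\mu=8^{-L}/2$.

Add an unused sign, apply Lemma 5.6 with $a=0$, and take $n=p$. Since $\log p=O(L^2)$, the assumptions of Theorem 3.1 hold for large $\Lambda$. Now let $j$ be the $+$ variable of the last gate. For each leaf, with probability at least $1/2$, the event $\mathcal T$ holds and reversing $r_i$ changes $\delta_j$ by at least $\nu(4^{-L-1}-2\mu)\ge c4^{-L}$. Thus
$$I(e_j,\mathbf 1)\ge c\,4^{L^2}16^{-L}\ge\Lambda^{c\log\Lambda}.\qquad∎$$
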